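# Provable Loss Parity via Moment Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal loss across protected groups is a common requirement in fair machine learning. However, this requirement is non-convex even when the loss is convex, and efficient methods with global guarantees have been limited to special cases. In this work we determine the convex losses for which one can efficiently match the best bounded linear predictor satisfying loss parity. For every real-analytic loss, including the logistic and squared losses, we give a polynomial-time algorithm that handles any number of groups and arbitrary distributions on the unit ball. Its predictor is randomized and does not use the protected attribute. Conversely, if a nondegenerate convex loss fails to be analytic at even one point, then no efficient statistical query algorithm exists, already for two groups. For logistic regression with norm bound $B$, we show that the query complexity is $(1/\epsilon)^{\Theta(B)}$, and that returning a linear predictor or a mixture of linear predictors is NP-hard.

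## 1 Introduction

Loss parity asks that a model's expected loss be nearly the same on every protected group. It appears in fair learning as equalized loss [14] and as a surrogate for equal error rates [11], and in domain generalization as equality of risks across environments [15]. Unfortunately, parity bounds each group's loss from below as well as from above. The lower bounds make the problem non-convex, even for logistic regression.

Existing methods change the constraint [2, 11], assume an oracle for a non-convex problem [1, 3], or restrict the instance. In the last direction, Khalili et al. [14] find a global optimum for two groups, provided that each group is at least as well off as the other under its own best model. To our knowledge, it has remained open whether loss parity can be learned efficiently for many groups, or without such an assumption.

In this work we answer this question for bounded linear predictors. The property that matters is *analyticity* of the loss. Our algorithm learns the moments of a randomized prediction. In these coordinates both sides of the parity constraint become upper bounds on convex losses. For an analytic loss, logarithmically many moments suffice. For a non-analytic loss, a fair predictor can benefit from a periodic pattern that no efficient statistical query learner can find. Our contributions are as follows:

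- We reduce loss parity among $k$ groups to $2k$ convex constraints. This gives a polynomial-time algorithm for every analytic loss (Theorems 1 and 2).
- We show that analyticity is necessary for statistical query algorithms, and we determine the exponent for logistic regression up to a constant factor (Theorems 3 and 4). Necessity extends to all algorithms if continuous LWE is exponentially hard (Theorem 5).
- We show that efficient logistic regression under loss parity must leave the class of linear predictors and their mixtures, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 6).

## 2 Background and Related Work

**Loss Parity.** The closest work is that of Khalili et al. [14], who solve the two-group case above by a sequence of convex programs. For the squared loss and a fixed number of groups, one can use algorithms for a fixed number of quadratic constraints [5]. Donini et al. [11] obtain convexity by using a linear loss in the constraint. Woodworth et al. [22] prove hardness for equalized odds, which constrains the distribution of the predictions.

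**Constrained Learning.** Reduction methods [1, 3] handle parity given an oracle that minimizes signed combinations of group losses, and they return mixtures of hypotheses. Theorem 6 rules out an efficient method of this form for logistic regression. Agarwal et al. [2] introduce Bounded Group Loss, which keeps only upper bounds on the group losses. Hu et al. [13] solve its convex form with a bounded Lagrange multiplier and an inexact inner solver. We use the bounded-multiplier argument of [1, 13] to pass from optimization error to constraint violation.

**Improper Learning and Its Limits.** Polynomial approximation is a standard route to improper learning with non-convex objectives [19]. We combine it with moment relaxation [16], the random features of Kar and Karnick [17], and optimization by statistical queries [12]. Our lower bounds use the correlation argument of Blum et al. [6]. Approximation degree and periodic signals have been used to prove hardness of agnostic learning under Gaussian marginals [9, 10], and periodic signals are known to defeat gradient methods [20]. We add a two-group construction that transfers such hardness to convex losses, and a link to analyticity through the FBI transform [4].

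## 3 Loss Parity via Moment Relaxation

We state the learning problem in Section 3.1 and turn it into a convex program in Section 3.2.

### 3.1 Setup: Learning under Loss Parity

**Learning Setup.** Each group $a\in[k]$ has a distribution $\mathcal D_a$ over pairs $(x,y)$, where $x$ is in the Euclidean unit ball of $\mathbb R^d$ and $y\in Y$. The loss $\ell(t,y)\ge0$ is convex in $t\in\mathbb R$. We fix a norm bound $B\ge1$, and let $M\ge1$ bound $\ell$ on $[-B,B]\times Y$.

A *predictor* $h$ maps $x$ to a random score in $[-B,B]$. It does not see the group. We identify a vector $w$ satisfying $\|w\|\le B$ with the predictor $x\mapsto\langle w,x\rangle$. Given a probability vector $\pi$ of group weights, define

$$L_a(h)=\mathbb E_{\mathcal D_a}\,\ell(h(x),y),\qquad L(h)=\sum_a\pi_aL_a(h),\qquad \mathrm{gap}(h)=\max_aL_a(h)-\min_aL_a(h).$$

For a tolerance $\gamma\ge0$, the benchmark is

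$$\mathrm{OPT}=\min\{L(w):\ \|w\|\le B,\ \mathrm{gap}(w)\le\gamma\}.\tag{1}$$

We assume that (1) is feasible. For margin losses $\ell(t,y)=f(yt)$ this is automatic, since $w=0$ has gap zero.

**Definition 1.** For $0<\epsilon\le1/2$, a predictor $h$ is an *$\epsilon$-solution* if $L(h)\le\mathrm{OPT}+\epsilon$ and $\mathrm{gap}(h)\le\gamma+\epsilon$. A *learner* returns an $\epsilon$-solution with probability at least $2/3$ on every instance.

**Access to Data.** A learner either draws samples from the groups or makes *statistical queries* (SQ). A query names a group $a$ and a function $\psi(x,y)\in[-1,1]$. It is answered by any number within a tolerance $\tau$ of $\mathbb E_{\mathcal D_a}\psi$. We write $Q$ for the number of queries. In running times, we assume that $\ell$ can be evaluated and we ignore rounding to polynomially many bits.

### 3.2 Formulating Loss Parity as a Convex Program

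We first isolate the source of the difficulty. If ignoring a group in training never makes it the best off, then a single convex program suffices. For $k=2$, the following condition is the one used by Khalili et al. [14].

**Proposition 1.** *Suppose that for every probability vector $\lambda$ and every minimizer $w$ of $\sum_a\lambda_aL_a$ over $\|w\|\le B$, some group with the smallest loss at $w$ has $\lambda_a>0$. Then every minimizer over $\|w\|\le B$ of the convex function*
$$\Psi(w)=\sum_a\pi_a\max\Big\{L_a(w),\ \max_bL_b(w)-\gamma\Big\}$$
*solves (1).*

In general, parity may require raising a group's loss at the least cost to the others. The next construction makes this task convex as well.

**Moments of a Prediction.** Put $\alpha=\epsilon/10$ and $\mathbf p(s)=(1,s,\dots,s^D)$, where $D\ge1$. Suppose that we have coefficient vectors $c_y$ with

$$|\langle c_y,\mathbf p(s)\rangle-\ell(Bs,y)|\le\alpha\qquad\text{for all }s\in[-1,1],\ y\in Y.\tag{2}$$

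Let $C=6M\cdot3^D$, and let $\Sigma\subset[-1,1]$ be a grid with a point within $\alpha/(CD)$ of every $s\in[-1,1]$. For $u\in\mathbb R^{D+1}$, let $\mathrm{dist}(u)$ be the $\ell_\infty$ distance from $u$ to the convex hull of $\mathbf p(\Sigma)$. A linear program computes this distance, a subgradient of it, and a distribution $\mu_u$ on $\Sigma$ whose moment vector is nearest to $u$. Define two surrogate losses

$$\ell^{\pm}(u,y)=\pm\langle c_y,u\rangle+C\,\mathrm{dist}(u).$$

Both are convex in $u$. Together they control the true loss from both sides, and they are nearly tight at the moments of any score.

**Lemma 1 (Two-Sided Surrogates).** *We have $\|c_y\|_1\le C$. For either sign, all $u$ and $y$, and all $s\in[-1,1]$:*

*(a) $\pm\,\mathbb E_{s'\sim\mu_u}\ell(Bs',y)\le\ell^\pm(u,y)+\alpha$;*

*(b) $\ell^\pm(u,y)\le\pm\,\ell(Bs,y)+2\alpha+2C\|u-\mathbf p(s)\|_\infty$.*

**A Linear Model for the Moments.** Fix a failure probability $\delta$ and let $N=\lceil2\cdot3^D(2Ck/(\alpha\delta))^2\rceil$. Draw independent uniform vectors $g_{i,l}\in\{\pm1\}^d$ for $i\le N$ and $l\le D$. For $0\le j\le D$, set

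$$\tilde\Phi_j(x)=N^{-1/2}\Big(\prod_{l=1}^{j}\langle g_{i,l},x\rangle\Big)_{i\le N}.$$

Let $\Phi_j(x)=\tilde\Phi_j(x)$ if its norm is at most $2$, and $\Phi_j(x)=0$ otherwise. A model is a tuple $V=(v_0,\dots,v_D)$ with $v_j\in\mathbb R^N$ and $\|v_j\|\le2$. It outputs $u_V(x)=(\langle v_j,\Phi_j(x)\rangle)_{j=0}^D$. The associated predictor $h_V$ draws $s\sim\mu_{u_V(x)}$ and predicts $Bs$.

**The Objective.** Let $L_a^\pm(V)=\mathbb E_{\mathcal D_a}\ell^\pm(u_V(x),y)$. We introduce a level $t\in[0,M]$, write $z=(V,t)$, and ask that all group losses lie near $[t,t+\gamma]$:

$$r_a^+(z)=L_a^+(V)-t-\gamma-3\alpha\le0,\qquad r_a^-(z)=L_a^-(V)+t-3\alpha\le0.$$

These are $2k$ convex constraints of the Bounded Group Loss type. Collect them in a vector $\mathbf r(z)$. With $F(V)=\sum_a\pi_aL_a^+(V)$ and $\Lambda=2M/\alpha$, we minimize

$$H(z)=\max_{\lambda\ge0,\ \|\lambda\|_1\le\Lambda}G(z;\lambda),\qquad G(z;\lambda)=F(V)+\langle\lambda,\mathbf r(z)\rangle.\tag{3}$$

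## 4 Provably Fair Learning for Analytic Losses

We now give a solver for (3), show that it converges, and derive the guarantee for the resulting predictor. Proofs for Sections 3 and 4 are in Appendix A.

### 4.1 Algorithm

Set $R=4\sqrt{D+1}+M$, $\Gamma=5C(1+\Lambda)$ and $T=\lceil(4R\Gamma/\alpha)^2\rceil$.

> **Algorithm 1: Loss Parity by Moment Relaxation**
>
> 1. Draw the features $\Phi_0,\dots,\Phi_D$ and set $z^1=0$.
> 2. For $i=1,\dots,T$:
>    - Estimate each entry of $\mathbf r(z^i)$ within $\alpha/(8\Lambda)$. If the largest estimate is positive, let $\lambda^i$ put weight $\Lambda$ on that entry. Otherwise set $\lambda^i=0$.
>    - Compute an estimate $\hat g^i$ of a subgradient of $G(\cdot\,;\lambda^i)$ at $z^i$, with Euclidean error at most $\alpha/(4R)$.
>    - Let $z^{i+1}$ be the projection of $z^i-\frac{R}{2\Gamma\sqrt T}\hat g^i$ onto the domain of $z$.
> 3. Let $\bar z=(\bar V,\bar t)$ be the average of $z^1,\dots,z^T$. Return $h_{\bar V}$.

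### 4.2 Convergence guarantee

**Theorem 1 (Convergence Guarantee).** *Algorithm 1 satisfies $H(\bar z)\le\min_zH(z)+\alpha$. It can be implemented with statistical queries, with $Q$ and $1/\tau$ at most*
$$\mathrm{poly}(2^D,k,M,1/\epsilon,1/\delta).$$
*It can also be implemented with that many samples and an additional failure probability $\delta$. Training and prediction take time $d\cdot\mathrm{poly}(2^D,k,M,1/\epsilon,1/\delta)$.*

### 4.3 Fairness guarantee

**Theorem 2 (Fairness and Accuracy Guarantee).** *If (2) holds, then with probability at least $1-\delta$ over the features, Algorithm 1 returns an $\epsilon$-solution. The same is true if OPT is defined over mixtures of linear predictors.*

The guarantee concerns the true group distributions, and the number of samples does not depend on $d$. It remains to bound the degree $D$.

**Instantiation 1 (Squared Loss).** For $\ell(t,y)=(t-y)^2$ with $|y|\le1$, we take $D=2$. The running time is polynomial in all of $d$, $k$, $B$ and $1/\epsilon$.

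**Instantiation 2 (Analytic Losses).** Suppose a function is analytic and bounded by $M'$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Then its Chebyshev interpolant of degree $D$ has error at most $4M'\varrho^{-D}/(\varrho-1)$ on $[-1,1]$ [21, Theorem 8.2]. A real-analytic function extends to some such ellipse. So if $Y$ is finite and each $\ell(\cdot,y)$ is real-analytic, then $D=O(\log(1/\epsilon))$ for fixed $B$. The running time is $\mathrm{poly}(d,k,1/\epsilon)$.

**Instantiation 3 (Logistic Loss).** The function $\ln(1+e^{-\zeta})$ is analytic for $|\mathrm{Im}\,\zeta|\le1$, where its modulus is at most $|\zeta|+3$. We may therefore take $\varrho=1+1/B$ and $M'=2B+3$. This gives $D=O(B\log(B/\epsilon))$ and running time $\mathrm{poly}(d,k)\cdot(B/\epsilon)^{O(B)}$.

## 5 Lower Bounds

We next show that analyticity, the exponent $B$ and the use of improper predictors are all needed. We exclude only losses whose labels never pull the score in opposite directions.

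**Assumption 1.** There are labels $y_+,y_-$ and an open interval on which $\ell(\cdot,y_+)$ is strictly decreasing and $\ell(\cdot,y_-)$ is strictly increasing.

### 5.1 Analyticity is necessary

**Theorem 3 (Characterization).** *Let $Y$ be finite and let Assumption 1 hold. The following are equivalent:*

*(i) every $\ell(\cdot,y)$ is real-analytic on $\mathbb R$;*

*(ii) for every fixed $B$, there is an SQ learner with $Q$ and $1/\tau$ at most $\mathrm{poly}(d,k,1/\epsilon)$.*

*Under (i), the learner also runs in polynomial time. If (i) fails, then (ii) fails for all sufficiently large $B$, even with $k=2$, $\gamma=0$ and unlimited computation.*

Thus the hinge, squared hinge, absolute and Huber losses are all hard. So is an infinitely differentiable loss that is not analytic. Without the parity constraint, each of these problems is an ordinary convex program. For specific losses the proof gives explicit rates.

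**Theorem 4 (Explicit Rates).** *Fix $B$ and let $\epsilon$ be sufficiently small. Every SQ learner for $k=2$ and $\gamma=0$ satisfies:*

*(a) $Q/\tau^2\ge\frac12\epsilon^{-B/64}$ for the logistic loss with $B\ge200$, in dimension $O(B\log(1/\epsilon))$;*

*(b) $Q/\tau^2\ge\exp(\Omega(\epsilon^{-2/3}))$ for the hinge loss with $B\ge3$, in dimension $O(\epsilon^{-2/3})$.*

Part (a) matches Instantiation 3 up to the constant in the exponent.

Our construction also applies to learners that see individual samples. In the *continuous LWE* problem with dimension $n$ and frequency $\omega$, one receives independent pairs $(g,\vartheta)$ with $g\sim\mathcal N(0,I_n)$. The task is to distinguish two cases. In the null case, $\vartheta$ is uniform modulo $2\pi$ and independent of $g$. In the planted case, $\vartheta=\omega\langle v,g\rangle+e \bmod 2\pi$, where $v$ is a hidden random unit vector and $e\sim\mathcal N(0,1)$. For polynomially bounded $\omega$ with $\omega^2\ge8\pi n$, Bruna et al. [7] give a quantum reduction to this problem from worst-case lattice problems. We know of no $2^{o(n)}$-time algorithm for it.

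**Theorem 5 (General Learners).** *Let Assumption 1 hold, let some $\ell(\cdot,y)$ be non-analytic, and let $B$ be sufficiently large. Suppose that a learner with sample access for $k=2$ trains and predicts in time $\mathrm{poly}(d,1/\epsilon)$. Then for infinitely many $n$, continuous LWE with some $\omega^2\in[8\pi n,8\pi(n+1))$ can be solved with constant advantage in time $2^{o(n)}$, given a constant number of real parameters as advice.*

We prove Theorems 3–5 in Appendix B.

### 5.2 Improper prediction is necessary

**Theorem 6 (Hardness of Proper Learning).** *Consider the logistic loss with $B=1$ and two explicitly given, finitely supported groups. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner that outputs a linear predictor, or an explicit finite mixture of linear predictors, of norm at most $B$ runs in time polynomial in the input size and $1/\epsilon$.*

Algorithm 1 solves the same instances in polynomial time. The proof is in Appendix C.

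## 6 Conclusions, Limitations, and Future Work

We have shown that loss parity against bounded linear predictors is efficiently learnable by statistical queries exactly when the loss is analytic. The positive result holds for any number of groups. Our lower bounds for learners outside the SQ model rest on complexity assumptions, and we have not optimized the polynomial in Theorem 1. For the hinge loss, Jackson's theorem gives $D=O(B/\epsilon)$, which leaves a gap between $\exp(O(1/\epsilon))$ and the bound of Theorem 4(b). Finally, parity can require making a group worse off, and our predictor may do so by randomizing. Whether that is acceptable depends on the application.

## Appendix A: Proofs for Sections 3 and 4

**Proof of Proposition 1.** Let $w$ minimize $\Psi$, and let $A=\{a:L_a(w)<\max_bL_b(w)-\gamma\}$. Suppose that $A$ is nonempty. Then it contains every group with the smallest loss.

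Near $w$, the function $\Psi$ agrees with

$$\sum_{a\in A}\pi_a\Big(\max_{b\notin A}L_b-\gamma\Big)+\sum_{a\notin A}\pi_a\max\Big\{L_a,\ \max_{b\notin A}L_b-\gamma\Big\}.$$

This function is convex, so $w$ minimizes it over the whole ball. It is a maximum of finitely many functions of the form $\sum_b\lambda_bL_b-\text{const}$, where each $\lambda$ is a probability vector vanishing on $A$. By the minimax theorem, $w$ minimizes a convex combination of these functions. This contradicts the hypothesis.

Hence $\mathrm{gap}(w)\le\gamma$. Since $\Psi=L$ at every feasible point of (1), $w$ solves (1). ∎

**Proof of Lemma 1.** The polynomial $\langle c_y,\mathbf p(s)\rangle$ is bounded by $2M$ on $[-1,1]$, so its Chebyshev coefficients have absolute value at most $4M$. By the recurrence $T_{j+1}=2sT_j-T_{j-1}$, the monomial coefficients of the $j$-th Chebyshev polynomial have $\ell_1$ norm at most $3^j$. Thus $\|c_y\|_1\le4M\sum_{j\le D}3^j\le C$.

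For (a), let $u'$ be the moment vector of $\mu_u$. By (2), the expected loss is within $\alpha$ of $\langle c_y,u'\rangle$. That number is within $C\,\mathrm{dist}(u)$ of $\langle c_y,u\rangle$.

For (b), (2) gives $\pm\langle c_y,u\rangle\le\pm\ell(Bs,y)+\alpha+C\|u-\mathbf p(s)\|_\infty$. The map $\mathbf p$ is $D$-Lipschitz in $\ell_\infty$, so $C\,\mathrm{dist}(u)\le\alpha+C\|u-\mathbf p(s)\|_\infty$. Adding the two bounds proves (b). ∎

**Proof of Theorem 1.** The domain of $z$ has diameter at most $R$. Since $\|u_V(x)\|_\infty\le4$, each surrogate loss has absolute value at most $9C$. Its subgradients in $u$ have $\ell_1$ norm at most $2C$, so the induced subgradients in $V$ have Euclidean norm at most $4C$. Taking expectations gives subgradients of $G(\cdot\,;\lambda)$ with norm at most $\Gamma$. In particular, $\|\hat g^i\|\le2\Gamma$.

The choice of $\lambda^i$ ensures that $G(z^i;\lambda^i)\ge H(z^i)-\alpha/4$. Hence for every $z$,

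$$H(z^i)-H(z)\le G(z^i;\lambda^i)-G(z;\lambda^i)+\frac\alpha4\le\langle\hat g^i,z^i-z\rangle+\frac\alpha2.$$

Let $\eta$ be the step size. As in the standard analysis of projected subgradient descent [8],

$$2\eta\langle\hat g^i,z^i-z\rangle\le\|z^i-z\|^2-\|z^{i+1}-z\|^2+4\eta^2\Gamma^2.$$

Summing over $i$ shows that the average of $\langle\hat g^i,z^i-z\rangle$ is at most $2R\Gamma/\sqrt T\le\alpha/2$. Convexity of $H$ now gives $H(\bar z)\le H(z)+\alpha$.

Each iteration needs $O(kND)$ expectations of functions bounded by $9C$, each to inverse-polynomial accuracy. After rescaling, these are statistical queries. By Hoeffding's inequality and a union bound, they can instead be answered from polynomially many fresh samples, with failure probability $\delta$. Processing one example requires $O(dND)$ operations and one linear program of size $\mathrm{poly}(C,D,1/\alpha)$. ∎

**Proof of Theorem 2.** *The features are accurate.* Let $x,x'$ lie in the unit ball. A uniform sign vector $g$ satisfies $\mathbb E\langle g,x\rangle^4\le3$. Therefore $\langle\tilde\Phi_j(x),\tilde\Phi_j(x')\rangle$ has mean $\langle x,x'\rangle^j$ and variance at most $3^j/N$.

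Taking $x'=x$ and applying Chebyshev's inequality, we see that $\tilde\Phi_j(x)$ is clipped with probability at most $3^j/(9N)$. If either vector is clipped, the inner product is zero and its error is at most $1$. Hence

$$\sum_{j=0}^D\mathbb E\big(\langle\Phi_j(x),\Phi_j(x')\rangle-\langle x,x'\rangle^j\big)^2\le\sum_{j=0}^D\frac{11\cdot3^j}{9N}\le\frac{2\cdot3^D}{N}\le\Big(\frac{\alpha\delta}{2Ck}\Big)^2.$$

*The benchmark is feasible.* Let $w^*$ solve (1). Put $V^*=(\Phi_j(w^*/B))_{j=0}^D$ and $t^*=\min_aL_a(w^*)$. By the last display and Markov's inequality, with probability at least $1-\delta$,

$$\sum_a\mathbb E_{\mathcal D_a}\big\|u_{V^*}(x)-\mathbf p(\langle w^*,x\rangle/B)\big\|_\infty\le\frac{\alpha}{2C}.\tag{4}$$

Lemma 1(b) then gives $L_a^\pm(V^*)\le\pm L_a(w^*)+3\alpha$. So $(V^*,t^*)$ satisfies every constraint, and $H(V^*,t^*)\le\mathrm{OPT}+3\alpha$.

For a mixture benchmark, we average both $V^*$ and the left side of (4) over the mixture. The same conclusion follows from convexity of $L_a^\pm$.

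*The output is fair and accurate.* Theorem 1 gives

$$F(\bar V)+\Lambda\max\Big\{0,\max_{a,\pm}r_a^\pm(\bar z)\Big\}\le\mathrm{OPT}+4\alpha.$$

By Lemma 1(a), $F(\bar V)\ge L(h_{\bar V})-\alpha\ge-\alpha$. It follows that $L(h_{\bar V})\le\mathrm{OPT}+5\alpha$, and that every constraint is violated by at most $(M+5\alpha)/\Lambda\le\alpha$. Applying Lemma 1(a) with both signs gives

$$\bar t-5\alpha\le L_a(h_{\bar V})\le\bar t+\gamma+5\alpha\qquad\text{for all }a.$$

Thus $\mathrm{gap}(h_{\bar V})\le\gamma+10\alpha=\gamma+\epsilon$. ∎

## Appendix B: Proofs of Theorems 3–5

We begin with two lemmas. The first shows that an $\epsilon$-solution must correlate with a signal planted in the data. The second shows that a periodic signal is hard to find.

### B.1 A two-group construction

Choose $m$ in the interval of Assumption 1 at which both losses are differentiable and
$$\Delta:=\ell(m,y_-)-\ell(m,y_+)\ne0.$$
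By convexity, the two derivatives at $m$ are nonzero and have opposite signs. Hence there is $q\in(0,1)$ such that $m$ is a global minimizer of

$$U(t)=q\,\ell(t,y_+)+(1-q)\,\ell(t,y_-).$$

Assume $B\ge|m|$. Put $\theta_0=\min(q,1-q)/4$, and fix a rational number $r$ with $0<r\le\theta_0|\Delta|/(3M)$. Note that $r\le1/24$. Fix a label $y_0$ and write $f=\ell(\cdot,y_0)$.

Let $(X,S)$ be any random pair with $\|X\|\le1$, $|S|\le1$ and $\mathbb ES=0$. Let $P$ be the law of $(X,y_0)$, and let $P_S$ be its law after reweighting by $1+S$. Let $\delta_\pm$ be the point masses at $(e_1,y_\pm)$, and put $P_0=q\delta_++(1-q)\delta_-$. For $|\theta|\le\theta_0$, define

$$\begin{aligned}\mathcal D_1&=2rP_S+(1-2r)P_0+2\theta(\delta_+-\delta_-),\\ \mathcal D_2&=rP+(1-r)P_0+\theta(\delta_+-\delta_-).\end{aligned}$$

Both are probability distributions. We take $\pi=(1/2,1/2)$ and write $\mathrm{cor}(h)=\mathbb E[S\,f(h(X))]$. Since $2\mathcal D_2-\mathcal D_1=P_0-2r(P_S-P)$, every predictor satisfies

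$$J(h):=2L_2(h)-L_1(h)=\mathbb E\,U(h(e_1))-2r\,\mathrm{cor}(h).\tag{5}$$

**Lemma 2.** *Let $\|w\|\le B$ and $w_1=m$, and set*
$$\theta_w=\frac r\Delta\Big(\mathbb Ef(\langle w,X\rangle)+2\,\mathrm{cor}(w)-U(m)\Big).$$
*Then $|\theta_w|\le\theta_0$. If $|\theta-\theta_w|\le\gamma/|\Delta|$, every $\epsilon$-solution $h$ satisfies*
$$J(h)\le J(w)+3(\gamma+\epsilon).$$
*In particular, if $\gamma=0$, $\theta=\theta_w$ and $\epsilon\le r\,\mathrm{cor}(w)/3$, then $\mathrm{cor}(h)\ge\mathrm{cor}(w)/2\ge\epsilon$.*

*Proof.* The bracket defining $\theta_w$ has absolute value at most $3M$, so $|\theta_w|\le\theta_0$. Direct computation gives $L_1(w)-L_2(w)=(\theta_w-\theta)\Delta$, so $w$ is feasible for (1). Since $J=L+\frac32(L_2-L_1)$,

$$J(h)\le L(w)+\epsilon+\tfrac32(\gamma+\epsilon)\le J(w)+3\gamma+\tfrac52\epsilon.$$

For the last claim, combine this with (5) and $\mathbb EU(h(e_1))\ge U(m)$. This gives $\mathrm{cor}(h)\ge\mathrm{cor}(w)-3\epsilon/(2r)$. ∎

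### B.2 Hiding a periodic signal

Let $\tilde f=f\cdot\mathbf 1_{[-B,B]}$, and let $Z$ be a standard normal variable.

**Lemma 3.** *Let $\omega\ge1$, $s>0$ and $b,\varphi\in\mathbb R$ satisfy $m^2+2b^2+16\omega^2s^2\le B^2$. Put*
$$\rho=\mathbb E\big[\cos(\omega Z+\varphi)\,\tilde f(b+sZ)\big].$$
*Suppose that $\rho\ge8Me^{-\omega^2/2}$ and $\epsilon\le r\rho/12$. Then every SQ learner for $k=2$, $\gamma=0$ and $d=\lceil\omega^2\rceil+2$ satisfies*
$$\frac Q{\tau^2}+\frac{M^2}{\epsilon^2}\ge\frac23e^{\omega^2/2}.$$

*Proof.* *The instances.* Let $n=\lceil\omega^2\rceil\le2\omega^2$ and $g\sim\mathcal N(0,I_n)$. Put $\bar g=g\cdot\mathbf 1\{\|g\|\le2\sqrt n\}$. For a unit vector $v$, define

$$X=\Big(0,\tfrac1{\sqrt2},\tfrac{\bar g}{\sqrt{8n}}\Big),\qquad S_v=\tfrac12\Big(\cos(\omega\langle v,g\rangle+\varphi)-e^{-\omega^2/2}\cos\varphi\Big),$$

and let $w_v=(m,\sqrt2\,b,\sqrt{8n}\,s\,v)$. Then $\|X\|\le1$, $|S_v|\le1$, $\mathbb ES_v=0$ and $\|w_v\|\le B$.

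We have $f(\langle w_v,X\rangle)=\tilde f(b+s\langle v,g\rangle)$ unless $\|g\|>2\sqrt n$. By Gaussian concentration, that event has probability at most $e^{-n/2}$. So in the instance with signal $S_v$,

$$\mathrm{cor}(w_v)\ge\frac\rho2-\frac M2e^{-\omega^2/2}-Me^{-n/2}\ge\frac\rho4.\tag{6}$$

Take $\theta=\theta_{w_v}$, which does not depend on $v$ by rotation invariance. By Lemma 2, every $\epsilon$-solution of this instance has $\mathrm{cor}(h)\ge\epsilon$.

*The signals are nearly orthogonal.* Let $c=\langle v,v'\rangle$. The product formula for cosines gives

$$4\,\mathbb E[S_vS_{v'}]=\tfrac12e^{-\omega^2(1-c)}+\tfrac12e^{-\omega^2(1+c)}\cos2\varphi-e^{-\omega^2}\cos^2\varphi.$$

Thus $|\mathbb E[S_vS_{v'}]|\le\frac12e^{-\omega^2(1-|c|)}$. Now restrict $v$ and $v'$ to $\{\pm n^{-1/2}\}^n$. For fixed $v$ and uniform $v'$,
$$\mathbb E\,e^{\omega^2|c|}\le2e^{\omega^4/(2n)}\le2e^{\omega^2/2}.$$
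Every absolute row sum of the Gram matrix of the $S_v$ is therefore at most $2^ne^{-\omega^2/2}$. The same number bounds its largest eigenvalue. Consequently, for uniform $v$ and any function $|\psi(g)|\le1$,

$$\mathbb E_v\big(\mathbb E_g[\psi S_v]\big)^2\le e^{-\omega^2/2}.\tag{7}$$

*The learner fails.* Call the instance with $S=0$ and the same $\theta$ the reference instance. On instance $v$, let the oracle return a query's exact reference value whenever that answer is valid, and its true value otherwise.

Fix the learner's coins, and consider the run in which all answers are reference values. Its queries and its output $h$ do not depend on $v$. The reference answer to a query $\psi$ is invalid for instance $v$ only if $|\mathbb E[\psi(X,y_0)S_v]|>\tau$. By (7), some answer is invalid with probability at most $Qe^{-\omega^2/2}/\tau^2$ over $v$.

Next apply (7) to the conditional mean of $f(h(X))/M$ given $g$. It shows that $\mathrm{cor}(h)\ge\epsilon$ with probability at most $M^2e^{-\omega^2/2}/\epsilon^2$. The learner can succeed only if one of these two events occurs. Averaging over its coins proves the lemma. ∎

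### B.3 Proof of Theorem 3

That (i) implies (ii) is Instantiation 2. For the converse we use a classical characterization of analyticity.

**Lemma 4 (FBI criterion [4, Section V.2]).** *Let $u$ be a compactly supported integrable function on $\mathbb R$, and define*
$$\mathcal Fu(b,\xi)=\int e^{i\xi(b-t)-|\xi|(b-t)^2}u(t)\,dt.$$
*Then $u$ agrees almost everywhere near $b_0$ with a real-analytic function if and only if there are $c_1,c_2>0$ and a neighborhood $I$ of $b_0$ such that $|\mathcal Fu(b,\xi)|\le c_1e^{-c_2|\xi|}$ for all $b\in I$ and $\xi\in\mathbb R$.*

Suppose that $f=\ell(\cdot,y_0)$ is not analytic at $b_0$, and let $B^2\ge m^2+2(|b_0|+1)^2+4$. Near $b_0$, the function $\tilde f$ is continuous and equals $f$. So it fails the criterion.

For each integer $j\ge2$, apply this failure with $I=(b_0-1,b_0+1)$, $c_1=j(1+\|\tilde f\|_1)$ and $c_2=1/j$. We obtain $b_j\in I$ and $\xi_j$ with

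$$|\mathcal F\tilde f(b_j,\xi_j)|>j(1+\|\tilde f\|_1)\,e^{-|\xi_j|/j}.$$

Since $|\mathcal F\tilde f|\le\|\tilde f\|_1$, we have $|\xi_j|\ge j\ln j$. Since $\tilde f$ is real, we may assume $\xi_j>0$.

Put $\omega_j=\sqrt{\xi_j/2}$ and $s_j=1/(2\omega_j)$. A change of variables gives

$$\mathcal F\tilde f(b_j,\xi_j)=\sqrt{\pi/\xi_j}\ \mathbb E\big[e^{-i\omega_jZ}\tilde f(b_j+s_jZ)\big].$$

For a suitable phase $\varphi_j$ and all large $j$, the quantity $\rho$ of Lemma 3 therefore satisfies

$$\rho_j\ge e^{-2\omega_j^2/j}=e^{-o(\omega_j^2)}.\tag{8}$$

Let $\epsilon_j=\min\{r\rho_j/12,\,1/2\}$. For large $j$, all hypotheses of Lemma 3 hold, and it gives $Q/\tau^2\ge\frac12e^{\omega_j^2/2}$. Meanwhile, both $d$ and $1/\epsilon_j$ are $e^{o(\omega_j^2)}$. So no polynomial in $d$ and $1/\epsilon$ bounds both $Q$ and $1/\tau$. ∎

### B.4 Proof of Theorem 4

Take $y_0=y_+=1$ and $y_-=-1$. Both losses have a representation

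$$f(b+t)=f(b)-\frac t2+\int_0^\infty(1-\cos\xi t)\,\nu(\xi)\,d\xi$$

with $\nu$ positive and decreasing. The parameters are as follows.

| Loss | $m$ | $q$ | $b$ | $\nu(\xi)$ |
|---|---|---|---|---|
| logistic | $\ln2$ | $2/3$ | $0$ | $1/(\xi\sinh\pi\xi)$ |
| hinge | $1/2$ | $1/2$ | $1$ | $1/(\pi\xi^2)$ |

The representations follow from the standard integrals
$$\int_0^\infty\frac{\xi\cos\xi t}{\sinh\pi\xi}\,d\xi=\frac1{4\cosh^2(t/2)},\qquad\int_0^\infty\frac{1-\cos\xi t}{\xi^2}\,d\xi=\frac{\pi|t|}2.$$

For $u\ge0$ we have
$$\mathrm{Cov}(\cos uZ,\cos\omega Z)=\tfrac12e^{-(u-\omega)^2/2}(1-e^{-u\omega})^2.$$
This is nonnegative, and it is at least $1/5$ when $\omega\ge2$ and $u\in[\omega-1,\omega]$. Setting $u=\xi s$ and integrating against $\nu$ gives

$$-\mathrm{Cov}\big(f(b+sZ),\cos\omega Z\big)\ge\frac{\nu(\omega/s)}{5s}.$$

Take $\varphi=\pi$. To pass from this covariance to $\rho$, we bound two errors using $f(b+t)\le1+|t|$. First, the product of the means is at most $(1+B)e^{-\omega^2/2}$. Second, under the norm condition of Lemma 3, $f(b+sZ)\ne\tilde f(b+sZ)$ only if $|Z|>2\omega$. By Cauchy–Schwarz, truncation changes the expectation by at most $(1+B)e^{-\omega^2}$. Hence

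$$\rho\ge\frac{\nu(\omega/s)}{5s}-2(1+B)e^{-\omega^2/2}.$$

(a) Take $s=B/(5\omega)$ and $\omega^2=(B/32)\ln(1/\epsilon)$. The norm condition holds. Since $\nu(\xi)\ge2e^{-\pi\xi}/\xi$ and $5\pi/32<1/2$, for small $\epsilon$ we get

$$\rho\ge\frac2{5\omega}\,\epsilon^{5\pi/32}-2(1+B)\,\epsilon^{B/64}\ge\sqrt\epsilon.$$

Lemma 3 applies and gives $Q/\tau^2\ge\frac23\epsilon^{-B/64}-M^2\epsilon^{-2}\ge\frac12\epsilon^{-B/64}$.

(b) Take $s=1/(2\omega)$. The norm condition holds, and $\rho\ge1/(20\pi\omega^3)$ for large $\omega$. Lemma 3 applies with $\omega^3=r/(240\pi\epsilon)$ and gives the claim. ∎

### B.5 Proof of Theorem 5

Use the parameters $b_j,s_j,\omega_j,\varphi_j,\rho_j$ from Section B.3, and drop the index. Set $n=\lfloor\omega^2/(8\pi)\rfloor$. Define $X$ and $w_v$ as in Lemma 3 with this $n$. The bound $\|w_v\|\le B$ still holds, and by (8) so does (6) for large $j$.

Given a continuous LWE sample $(g,\vartheta)$, put

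$$S=\tfrac12\Big(\cos(\vartheta+\varphi)-e^{-(\omega^2+1)/2}\cos\varphi\Big).$$

In the planted case, $\mathbb E[S\mid g]=e^{-1/2}S_v$. Hence $\mathbb ES=0$ and $\mathrm{cor}(w_v)\ge\rho/8$.

We sample from $P_S$ by accepting each pair with probability $(1+S)/2$. We can thus simulate both groups with $\theta=\theta_{w_v}$. This number does not depend on $v$, and it is supplied as advice along with the parameters above. Run the learner with $\gamma=0$ and $\epsilon=\min\{r\rho/24,\,1/2\}$, and let $h$ be its output.

In the planted case, Lemma 2 gives $\mathrm{cor}(h)\ge\rho/16$ with probability at least $2/3$. In the null case, $S$ is independent of $X$, so every predictor has $|\mathrm{cor}(h)|\le Me^{-\omega^2/2}=o(\rho)$. Estimating $\mathrm{cor}(h)$ on $O(M^2/\rho^2)$ fresh samples distinguishes the cases with constant advantage. By (8), the total time is $2^{o(n)}$. ∎

## Appendix C: Proof of Theorem 6

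We show how to compute the clique number $\kappa$ of a graph with vertex set $\{2,\dots,n+1\}$ and nonempty edge set $E$. Let $W(u)=\sum_{\{i,j\}\in E}u_i^2u_j^2$. The Motzkin–Straus theorem [18] states that

$$\max_{\|u\|\le1}W(u)=W^*:=\tfrac12(1-1/\kappa).$$

**The instance.** Use Section B.1 with $y_0=y_+=1$, $y_-=-1$, $m=\Delta=\ln2$, $q=2/3$ and $M=2$. Let $\eta\in(0,1/2]$ be rational. Draw a uniform edge $\{i,j\}$, and independent $\sigma,\sigma'\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Set

$$X=\eta(\sigma e_i+\sigma'e_j),\qquad S=-(-1)^{\sigma+\sigma'}.$$

Then $\mathbb ES=0$. Averaging against $(-1)^\sigma$ takes $-\frac14$ times a central second difference, and likewise for $\sigma'$. So for $w=(t,u)$ in the unit ball, the edge $\{i,j\}$ has conditional correlation
$$-\tfrac1{16}\eta^4u_i^2u_j^2f^{(4)}(\zeta)\qquad\text{for some }|\zeta|\le2\eta.$$
The logistic loss has $f^{(4)}(0)=-1/8$. With $\beta=r\eta^4/(64|E|)$, identity (5) becomes

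$$J(w)=U(t)-\beta W(u)+O(\beta\eta).$$

Here and below, implied constants are absolute.

**The minimum of $J$.** Let $J^*=U(m)-\beta(1-m^2)^2W^*$. We have $W(u)\le(1-t^2)^2W^*$, and $U''\ge1/6$ on $[-1,1]$. Since $\beta\le\eta$, every $w$ in the unit ball satisfies

$$J(w)\ge J^*+\tfrac1{12}(t-m)^2-O(\beta|t-m|)-O(\beta\eta)\ge J^*-O(\beta\eta).$$

By linearity, the same bound holds for every mixture of such predictors. On the other hand, some $w$ with $w_1=m$ has $J(w)\le J^*+O(\beta\eta)$.

**The reduction.** Set $\gamma=\epsilon=\beta\eta$. Run the learner for each $\theta$ in a rational grid of spacing at most $\gamma$ covering $[-\theta_0,\theta_0]$. Evaluate $J$ on each output to accuracy $\beta\eta$.

One grid point is within $\gamma\le\gamma/|\Delta|$ of $\theta_w$. By Lemma 2, with probability at least $2/3$ the smallest value obtained is $J^*\pm O(\beta\eta)$. This determines $W^*$ to within $O(\eta)$.

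Distinct clique numbers give values of $W^*$ at least $1/(2n^2)$ apart. Taking $\eta$ to be a small constant multiple of $n^{-2}$ therefore determines $\kappa$. The instance sizes, the number of runs and $1/\epsilon$ are all polynomial in $n$, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
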